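# How Far Can Label Proportions Be Debiased?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), a learner sees $n$ bags of $k\ge 2$ i.i.d. instances and only the class frequencies of each bag. Given the class prior, EasyLLP turns these data into an unbiased estimate of any function of one labeled example. We determine how far this extends to functions of $r$ examples, such as ranking, contrastive and minibatch losses. With $C$ classes and an unknown prior, all such functions can be debiased if and only if $n\ge\min\{C,r+1\}$, whatever the bag size. In particular, two bags with binary labels suffice for every statistic of the hidden sample. Below the threshold, we construct two populations that generate identically distributed bags but have different expected losses. Above it, the optimal worst-case variance is $\exp(\Theta(\min\{r,r^2/n\}))-1$ for fixed $C$ and $k\ge109+12\ln r$. For these bag sizes, the minimax excess risk of convex Lipschitz learning is $\Theta(\min\{1,r/\sqrt n\})$.

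## 1 Introduction

A supervised learner estimates the expected loss of a model by evaluating the loss on labeled data. In LLP this is not possible, because labels are released only as frequencies within bags. Busa-Fekete et al. (2023) found a general remedy, called EasyLLP. Let $p$ be the class prior, and let $x$ belong to a bag of size $k$ with label proportions $\alpha$. Then

$$\sum_c\big(k\alpha_c-(k-1)p_c\big)\,g(x,c)\tag{1}$$

has expectation $\mathbb E[g(x,y)]$ for any bounded function $g$. This lets gradient methods run on label proportions.

Formula (1) needs $p$, and it only covers functions of one example. Many training objectives involve several. Ranking losses compare pairs, contrastive losses compare an example with many others, and batch normalization couples an entire minibatch. We ask which of these objectives can be debiased, from how many bags, and with what variance.

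The number of bags matters even when data are plentiful. An advertiser may run many campaigns, each with its own distribution and only a few bags. Averaging over campaigns removes variance, but it does not remove bias.

**Main contributions.**

1. We give one formula that debiases every function that can be debiased at all. It does not use $p$, and it has the least possible variance whenever labels are independent of instances (Section 3).
2. We prove that $\min\{C,r+1\}$ bags are necessary and sufficient for functions of $r$ examples. Knowing $p$ lowers this to $\min\{C,r\}$. With $C-1$ large bags, there are functions for which no estimator is noticeably less biased than the constant zero (Section 4).
3. We prove upper and lower bounds on the optimal variance. For fixed $C$ and $k\ge109+12\ln r$, they match up to a constant in the exponent (Section 5).
4. For the same bag sizes, we show that SGD with debiased gradients is minimax optimal among all learners. Excess risk $\epsilon$ takes $\Theta(kr^2/\epsilon^2)$ examples, against $O(r/\epsilon^2)$ under full supervision (Section 6).

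**Related work.** For losses of one example, Li et al. (2024) and Busa-Fekete et al. (2025) proved fast rates and lower bounds. The closest work is that of Applebaum et al. (2025). They obtain unbiased estimates for general losses with variance independent of $k$, by centering at means that are known or estimated on other bags. All these results concern $r=1$, and we do not claim the rates at $r=1$ as new. Ma et al. (2026) match higher moments of the label counts, with the aim of fitting an instance classifier.

Quadrianto et al. (2008) use at least as many bags as classes to invert a matrix of proportions. Lu et al. (2019) show that unbiased binary risk estimation is impossible from one unlabeled set, and possible from two with distinct known priors. Both rely on bags with different class mixtures. Our bags are identically distributed, and losses of one example need only two of them for any $C$.

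The existence question is the LLP analogue of the theory of Halmos (1946) and Hoeffding (1948). Inverting a group-averaged measurement is a familiar idea from finite Radon transforms (see Diaconis, 1988) and classical shadows (Huang et al., 2020). For two bags and two classes, the invertibility we need is essentially the full rank of inclusion matrices (Gottlieb, 1966). We also use Cayley's $\Omega$ operator from invariant theory, and a second-moment computation of Bai and Hsing (2005), extended by Jiao et al. (2025).

## 2 Setup and Notation

Let $\mathcal Y=\{0,\dots,C-1\}$ with $C\ge2$. The instance space $\mathcal X$ has measurable singletons and at least $C+1$ points. A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ has marginals $\mathcal D_X$ and $p$.

Fix $k\ge2$ and put $N=nk$. Examples $z_i=(x_i,y_i)$, $i\in[N]$, are drawn i.i.d. from $\mathcal D$ and split into $n$ consecutive bags. Let $H$ be the subgroup of $S_N$ that preserves every bag. The learner sees $\mathbf x=(x_i)$, and sees $\mathbf y=(y_i)$ only up to $H$. Thus an *estimator* is a measurable function $T$ with
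$$T(\mathbf x,\mathbf y\circ\pi)=T(\mathbf x,\mathbf y)\qquad\text{for all }\pi\in H.$$
Randomization does not help, since averaging it out preserves the mean and cannot increase the variance $\mathbb E\|T-\mathbb ET\|^2$.

For $1\le r\le N$, a *function of order $r$* is a bounded measurable map $g:(\mathcal X\times\mathcal Y)^r\to\mathbb R^d$. Its mean is $F_g(\mathcal D)=\mathbb E[g(z_1,\dots,z_r)]$. An estimator is *unbiased for $g$* if $\mathbb E_{\mathcal D}T=F_g(\mathcal D)$ for every $\mathcal D$.

We write $U_g(\mathbf x,\mathbf y)$ for the average of $g$ over all ordered $r$-tuples of examples with distinct indices. This is the estimate that a fully supervised learner would use.

## 3 Debiasing Surrogate Labels

### 3.1 The corrected function

Let $S_N$ act on the labels alone, by $(\pi T)(\mathbf x,\mathbf y)=T(\mathbf x,\mathbf y\circ\pi)$, and set
$$\Pi=\frac1{|H|}\sum_{\pi\in H}\pi .$$
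Then $\Pi U_g$ is the expected value of $U_g$ when the labels of each bag are dealt at random to its instances. These are the surrogate labels of EasyLLP, drawn without replacement. We will see that they shrink different components of $U_g$ by different factors.

We use the following standard facts (Sagan, 2001, Chapters 1–2).

- The irreducible representations of $S_N$ are indexed by the partitions $\lambda$ of $N$. Write $f_\lambda$ for the dimension and $\chi_\lambda$ for the character. The elements $P_\lambda=\frac{f_\lambda}{N!}\sum_\pi\chi_\lambda(\pi)\pi$ are central, mutually orthogonal projections that sum to the identity.
- *Young's rule.* The space of functions on words with letter counts $\mu_1\ge\mu_2\ge\cdots$ contains $\lambda$ with multiplicity $K_{\lambda\mu}$, the number of semistandard tableaux of shape $\lambda$ and content $\mu$. This number is positive exactly when $\lambda_1+\dots+\lambda_i\ge\mu_1+\dots+\mu_i$ for all $i$.
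- The rank of $\Pi$ in the representation $\lambda$ is $K_\lambda:=K_{\lambda,(k,\dots,k)}$. It is positive exactly when $\lambda$ has at most $n$ parts.

**Definition 3.1.** The *corrected function* of $g$ is the estimator
$$\widetilde g=\Pi\sum_{\lambda:\,K_\lambda>0}\frac{f_\lambda}{K_\lambda}\,P_\lambda U_g .$$

Define $\operatorname{Sym}T(\mathbf x,\mathbf y)=\frac1{N!}\sum_{\pi\in S_N} T(\mathbf x\circ\pi,\mathbf y\circ\pi)$. This is the mean of $T$ when a fixed dataset is split into bags at random.

**Theorem 3.2.** *For a function $g$ of order $r$, the following are equivalent:*

1. *Some estimator is unbiased for $g$.*
2. *$P_\lambda U_g=0$ whenever $\lambda$ has more than $n$ parts.*
3. *$\operatorname{Sym}\widetilde g=U_g$, and in particular $\widetilde g$ is unbiased.*

*If $n\ge\min\{C,r+1\}$, these statements hold for every $g$.*

All proofs are in the appendix. Statement 3 involves no distributional assumption, and $r=N$ is allowed. So if a fixed dataset with binary labels is split at random into two halves, the two label counts give an unbiased estimate of any symmetric function of the entire labeled dataset.

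**Theorem 3.3.** *Let $T$ be unbiased for $g$. Under every product distribution $\mathcal D=\mathcal D_X\otimes p$,*
$$\mathbb E\|T\|^2=\mathbb E\|\widetilde g\|^2+\mathbb E\|T-\widetilde g\|^2,\qquad \mathbb E\|\widetilde g\|^2=\sum_{\lambda:\,K_\lambda>0}\frac{f_\lambda}{K_\lambda}\,\mathbb E\|P_\lambda U_g\|^2 .$$

Thus the factors $f_\lambda/K_\lambda$ are an exact lower bound on the price of debiasing.

### 3.2 Functions of one example

Let $\alpha^{(i)}$ be the label proportions of the bag containing example $i$, and let $\widehat p^{(i)}$ be the label frequencies in all the other bags.

**Proposition 3.4.** *Let $r=1$, $n\ge2$ and $\mu=\frac1k\mathcal D+(1-\frac1k)\,\mathcal D_X\otimes p$. Then*
$$\widetilde g=\frac1N\sum_{i,c}\Big(k\alpha^{(i)}_c-(k-1)\widehat p^{(i)}_c\Big)g(x_i,c),\qquad \operatorname{Var}(\widetilde g)\le\frac2{n-1}\int\|g\|^2\,d\mu .$$
*For some $\mathcal D$ and some $g$ with $|g|\le1$, every unbiased estimator has variance at least $1/n$.*

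So at order one, the corrected function is EasyLLP with a leave-one-bag-out estimate of the prior. In the worst case this is better than using the true prior. For balanced binary labels and $g=2y-1$, the average of (1) over the sample has variance $k/n$.

## 4 Lower Bounds on the Number of Bags

A *population* is a probability measure $\Lambda$ over data distributions. It generates data by drawing $\mathcal D\sim\Lambda$ and then $n$ bags from $\mathcal D$. Two populations are *indistinguishable* if the observed instances and proportions have the same law under both.

**Theorem 4.1.** *Let $n<C$. In each case below, there are a function $g$ of order $r$ with $|g|\le1$ and indistinguishable populations $\Lambda_\pm$ such that*
$$\mathbb E_{\Lambda_+}F_g-\mathbb E_{\Lambda_-}F_g\ge2b .$$
*Consequently, every estimator has worst-case bias at least $b$.*

- *(a) If $r\ge n$, we may take $b=(16n^2)^{-(n+1)}/(n+1)!$.*
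- *(b) If $r\ge n+1$, all distributions involved may be given the same prescribed prior $p$, with $p_{\min}=\min_cp_c>0$. We may then take $b=\big(p_{\min}/(2n+2)\big)^{n+1}/(n+1)!$.*
- *(c) In case (b), for any $\epsilon>0$ we may take $b=1-\epsilon$ once $r\ge r_0(n,p,\epsilon)$.*

None of these constants depends on $k$. Together with Theorem 3.2, part (a) shows that the threshold is exactly $\min\{C,r+1\}$.

**Knowledge of the prior.** If $p$ is known and $n\ge r$, one can apply (1) to each argument of $g$ using a separate bag. By part (b), the threshold is then exactly $\min\{C,r\}$. Knowing the prior saves at most one bag.

**Many small campaigns.** Suppose each campaign independently draws its distribution from $\Lambda$ and reports $n$ bags. At or above the threshold, averaging $\widetilde g$ over campaigns consistently estimates $\mathbb E_\Lambda F_g$. Below the threshold, there are functions $g$ for which no procedure is consistent.

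## 5 The Variance of Debiasing

Define the optimal worst-case variance by
$$V=\sup_{g:\ \|g\|\le1}\ \inf_{T\text{ unbiased for }g}\ \sup_{\mathcal D}\ \operatorname{Var}_{\mathcal D}(T),$$
where $g$ has order $r$ and any output dimension. Below the threshold, $V=\infty$.

**Theorem 5.1.** *For every $k\ge2$:*

- *(a) If $n\ge\min\{C,r+1\}$, then $V\le(17C^3)^{2r}$, and $\widetilde g$ achieves this bound.*
- *(b) If $n\ge2r$, then $V\le\big(1+2r/\lfloor n/2\rfloor\big)^r-1\le e^{6r^2/n}-1$.*

The variance therefore stays bounded as $k\to\infty$, even with the smallest possible number of bags. The exponential dependence on $r$ cannot be avoided.

**Theorem 5.2.**

- *(a) If $k\ge12\ln\big(8400\min\{r,\lceil n/r\rceil\}\big)$, then $\ln(1+V)\ge\min\{r,r^2/n\}/25200$.*
- *(b) For every $k\ge2$, we have $V\ge\big(\min\{C,r/n\}/11\big)^r$.*

*Both bounds hold even for estimators that know both marginals of $\mathcal D$.*

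Hence, for fixed $C$, $n\ge\min\{C,r+1\}$ and $k\ge109+12\ln r$,
$$\ln(1+V)=\Theta\big(\min\{r,\ r^2/n\}\big).$$
When $n\ge2r$, the constants do not depend on $C$. Theorem 5.2(b) shows that a dependence on $C$ is necessary for large $r$.

The proof uses the fact that unbiasedness is a polynomial identity. It must continue to hold when a probability is made slightly negative. At such a signed measure $F_g$ can be exponentially large, while the law of a bag has barely changed.

## 6 SGD with Batch Losses

Let $\ell(\mathbf w;z_1,\dots,z_r)$ be convex in $\mathbf w$ on the Euclidean unit ball, with measurable subgradients of norm at most one. Let $\mathcal E$ be the minimax expected excess risk from $n$ bags, maximized over such losses and over the dimension. The learner is arbitrary and need not use unbiased estimates.

**Theorem 6.1.** *For every $k\ge2$ and every $C$, SGD with debiased gradients gives $\mathcal E\le\min\{1,6r/\sqrt n\}$. If $k\ge109+12\ln r$, then $\mathcal E\ge c\min\{1,r/\sqrt n\}$ for an absolute constant $c>0$.*

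**Comparison to full supervision.** With individual labels, SGD on disjoint batches reaches excess risk $\epsilon$ from $O(r/\epsilon^2)$ examples. With label proportions, $\Theta(kr^2/\epsilon^2)$ examples are needed for small $\epsilon$. The overhead of $k$ that is optimal for losses of one example grows to at least order $rk$.

## 7 Conclusions

Debiasing extends from functions of one example to all functions of the sample exactly when there are at least as many bags as classes. Keeping the variance bounded takes of order $r^2$ bags, once bags have at least logarithmic size.

Two quantitative questions remain open. We have not determined $V$ for bag sizes below the range of Theorem 5.2(a). When $n<2r$ and $C$ grows, our bounds on $\ln(1+V)$ can differ by a factor of order $\ln C$. Our results are statistical, and we make no claim about computing $\widetilde g$ efficiently for large $r$.

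## A Proofs

### A.1 Proof of Theorem 3.2

Write $(J_\pi T)(\mathbf x,\mathbf y)=T(\mathbf x\circ\pi,\mathbf y\circ\pi)$. Then $J_\pi U_g=U_g$, and $J_\pi a=(\pi a\pi^{-1})J_\pi$ for every $a\in\mathbb R[S_N]$. In particular, $\operatorname{Sym}$ commutes with each $P_\lambda$.

By Schur's lemma, the average of $\pi\Pi\pi^{-1}$ over $S_N$ acts on the representation $\lambda$ as a scalar. Taking traces shows that this scalar is $K_\lambda/f_\lambda$. Therefore
$$\operatorname{Sym}\widetilde g=\sum_{\lambda:\,K_\lambda>0}P_\lambda U_g .$$
So statement 2 implies statement 3. Since the sample is exchangeable, $\mathbb E\widetilde g=\mathbb E\operatorname{Sym}\widetilde g$, and statement 3 implies statement 1.

Now let $T$ be unbiased. Following Halmos, fix any points $z_1,\dots,z_N$ and consider
$$\int(T-U_g)\,d\Big(\sum_it_i\delta_{z_i}\Big)^{\otimes N}.$$
This homogeneous polynomial in $t$ vanishes on the simplex, so it vanishes identically. Its coefficient of $t_1\cdots t_N$ gives
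$$\operatorname{Sym}T=U_g.\tag{2}$$
If $K_\lambda=0$, then $P_\lambda\Pi=0$. As $T=\Pi T$, we get $P_\lambda U_g=\operatorname{Sym}P_\lambda\Pi T=0$. This is statement 2.

It remains to prove the last claim. By Young's rule, functions of $\mathbf y\in\mathcal Y^N$ have no component with more than $C$ parts.

Next, let $M$ be the space of functions on injections $I:[r]\to[N]$. Give it the uniform-average inner product and the action $(\pi A)(I)=A(\pi^{-1}\circ I)$. For $c\in\mathcal Y^r$, put
$$A_c(I)=g(\mathbf x\circ I,c),\qquad B_c(I)=\mathbb 1\{\mathbf y\circ I=c\}.$$
For every $a\in\mathbb R[S_N]$ we have, coordinatewise in $\mathbb R^d$,
$$(aU_g)(\mathbf x,\mathbf y)=\sum_{c\in\mathcal Y^r}\langle aA_c,B_c\rangle.\tag{3}$$
Indeed, for $a=\pi$ both sides are the average over $I$ of $g(\mathbf x\circ I,\mathbf y\circ\pi\circ I)$.

Injections correspond to words with letter counts $(N-r,1,\dots,1)$. So every $\lambda$ occurring in $M$ has at most $r+1$ parts. Together with (3), this shows that $P_\lambda U_g=0$ whenever $\lambda$ has more than $\min\{C,r+1\}$ parts. ∎

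### A.2 Proof of Theorem 3.3

We may assume that $T$ is square integrable, since otherwise both sides of the first identity are infinite. Under a product distribution, permuting the labels preserves the law of the sample. Hence $\Pi$, $P_\lambda$ and $\operatorname{Sym}$ are orthogonal projections in $L^2$.

Let $W=\sum_{K_\lambda>0}(f_\lambda/K_\lambda)P_\lambda U_g$, so that $\widetilde g=\Pi W$ and $\operatorname{Sym}W=W$. By (2),
$$\langle T,\widetilde g\rangle=\langle T,W\rangle=\langle\operatorname{Sym}T,W\rangle=\langle U_g,W\rangle .$$
By Theorem 3.2, $\widetilde g$ is also unbiased, so the same holds with $T=\widetilde g$. Thus $T-\widetilde g$ is orthogonal to $\widetilde g$, and $\mathbb E\|\widetilde g\|^2=\langle U_g,W\rangle$. ∎

### A.3 Proof of Proposition 3.4

Only $\lambda=(N)$ and $\lambda=(N-1,1)$ occur. The ratios $f_\lambda/K_\lambda$ are $1$ and $\frac{N-1}{n-1}$, so
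$$\widetilde g=P_{(N)}U_g+\frac{N-1}{n-1}\big(\Pi U_g-P_{(N)}U_g\big)=\sum_{i,j}w_{ij}\,g(x_i,y_j).$$
Here $w_{ij}=1/N$ if $i$ and $j$ share a bag, and $w_{ij}=-\frac{k-1}{N(N-k)}$ otherwise. This is the stated formula.

The diagonal terms sum to $U_g$. The off-diagonal weights have zero row sums and zero column sums. In those terms we may therefore replace $g$ by its version $\bar g$ centered in each argument under $\mathcal D_X\otimes p$.

For $i\ne j$, the term $\bar g(x_i,y_j)$ has mean zero when either $z_i$ or $z_j$ is integrated out. It is thus orthogonal to $U_g$ and to the terms with a different index set $\{i,j\}$. Also,
$$\sum_{i\ne j}w_{ij}^2=\frac{(k-1)(N-1)}{N(N-k)}\le\frac{k-1}{k(n-1)}.$$
It follows that
$$\operatorname{Var}(\widetilde g)\le\frac1N\,\mathbb E_{\mathcal D}\|g\|^2+\frac{2(k-1)}{k(n-1)}\,\mathbb E_{\mathcal D_X\otimes p}\|g\|^2\le\frac2{n-1}\int\|g\|^2d\mu .$$

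For the lower bound, take a product distribution and $g=\phi(x)\psi(y)$, where $\phi(x)$ and $\psi(y)$ are uniform signs. Then $F_g=0$, $\mathbb EU_g^2=1/N$ and $\mathbb E(P_{(N)}U_g)^2=1/N^2$. Theorem 3.3 and Cauchy–Schwarz give
$$\operatorname{Var}(T)\ge\frac1{N^2}\Big(1+\frac{(N-1)^2}{n-1}\Big)\ge\frac1n.\qquad∎$$

### A.4 Proof of Theorem 4.1

For variables $t=(t_{ac})_{0\le a,c\le n}$, Cayley's operator is
$$\Omega=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{a=0}^n\frac{\partial}{\partial t_{a\sigma(a)}},$$
where $\sigma$ ranges over the permutations of $\{0,\dots,n\}$.

**Lemma A.1.** *Let $\mathcal D_t=\nu+\sum_{a,c}t_{ac}\,\xi_a\otimes\zeta_c$, where $\nu$, $\xi_a$ and $\zeta_c$ are finitely supported signed measures on $\mathcal X\times\mathcal Y$, $\mathcal X$ and $\mathcal Y$ respectively. Every estimator $T$ satisfies $\Omega\int T\,d\mathcal D_t^{\otimes N}=0$.*

*Proof.* The derivative indexed by $\sigma$ is a sum over tuples of distinct positions $i_0,\dots,i_n$. Each term integrates $T$ against $\xi_a\otimes\zeta_{\sigma(a)}$ at position $i_a$, and against $\mathcal D_t$ at the other positions.

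Fix the tuple. Two of its $n+1$ positions, say $i_a$ and $i_{a'}$, lie in the same bag. Exchanging $\sigma(a)$ and $\sigma(a')$ amounts to exchanging the labels at these two positions. This leaves the integral unchanged and reverses the sign, so the terms cancel in pairs. ∎

Take a box in $t$-space whose sides have length at least $\delta$. Apply the fundamental theorem of calculus in the $n+1$ variables of each term of $\Omega$. This gives a signed measure $\omega$ on the box such that, for every polynomial $R$,
$$\int R\,d\omega=\text{the average of }\Omega R\text{ over the box},\qquad\|\omega\|_1\le(n+1)!\,(2/\delta)^{n+1}.$$

In cases (a) and (b) we will construct a signed measure $\omega'$ on probability distributions such that
$$\|\omega'\|_1\le\|\omega\|_1,\qquad\int\mathbb E_{\mathcal D}T\,d\omega'=0\ \text{ for every estimator }T,\qquad\int F_g\,d\omega'\ge1.\tag{4}$$
Taking $T=1$ shows that $\omega'$ has total mass zero. Its Jordan decomposition is therefore $\frac12\|\omega'\|_1(\Lambda_+-\Lambda_-)$, with mutually singular populations $\Lambda_\pm$. Taking $T$ to be an indicator shows that they are indistinguishable. Their means of $F_g$ differ by at least $2(\delta/2)^{n+1}/(n+1)!$.

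*(a)* Choose distinct instances $v_0,\dots,v_n$. Set $\nu=0$, $\xi_0=\delta_{v_0}$ and $\zeta_0=\delta_0$. For $a,c\ge1$, set $\xi_a=\delta_{v_a}-\delta_{v_0}$ and $\zeta_c=\delta_c-\delta_0$. Use the box
$$t_{00}\in\big[\tfrac12,1\big],\qquad t_{a0},t_{0c}\in\big[\tfrac1{8n},\tfrac1{4n}\big],\qquad t_{ac}\in\big[0,\tfrac1{8n^2}\big]\qquad(a,c\ge1),$$
for which $\delta=1/(8n^2)$. The masses of $\mathcal D_t$ at $(v_a,c)$, $(v_a,0)$, $(v_0,c)$ and $(v_0,0)$ are
$$t_{ac},\qquad t_{a0}-\sum_ct_{ac},\qquad t_{0c}-\sum_at_{ac},\qquad t_{00}-\sum_at_{a0}-\sum_ct_{0c}+\sum_{a,c}t_{ac},$$
with sums over positive indices. These masses are nonnegative, and their total is $t_{00}$.

Let $\omega'$ be the image of $t_{00}^N\,\omega$ under $t\mapsto\mathcal D_t/t_{00}$. The first condition in (4) holds since $t_{00}\le1$, and the second follows from Lemma A.1.

Take $g=\prod_{a=1}^n\mathbb 1\{z_a=(v_a,a)\}$. Then
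$$t_{00}^N\,F_g(\mathcal D_t/t_{00})=t_{00}^{N-n}\prod_{a=1}^nt_{aa}.$$
Applying $\Omega$ gives $(N-n)t_{00}^{N-n-1}$. Its average is $2(1-2^{n-N})\ge1$, because $N>n$.

*(b)* Choose a further instance $v_*$. Set $\nu=\delta_{v_*}\otimes p$, and for $0\le a,c\le n$ set $\xi_a=\delta_{v_a}-\delta_{v_*}$ and $\zeta_c=\delta_c$. Let each $t_{ac}$ range over $[0,\delta]$ with $\delta=p_{\min}/(n+1)$. Then $\mathcal D_t$ is a probability distribution with prior $p$.

Let $\omega'$ be the image of $\omega$ under $t\mapsto\mathcal D_t$, and take $g=\prod_{a=0}^n\mathbb 1\{z_{a+1}=(v_a,a)\}$. Then $F_g(\mathcal D_t)=\prod_at_{aa}$ and $\Omega F_g=1$. With Lemma A.1, this proves (4).

*(c)* The populations in (b) are mutually singular and depend only on $n$ and $p$. An infinite labeled sample determines $\mathcal D_t$ almost surely, so its laws under $\Lambda_\pm$ are mutually singular too. The total variation distance between the laws of the first $r$ examples therefore tends to one. Let $g$ be the sign of the difference of their probability mass functions. The gap in the means of $F_g$ is twice that distance. ∎

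### A.5 Proof of Theorem 5.1

For a random vector $Z$, write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Recall the space $M$ from Section A.1.

**Lemma A.2.** *Let $\psi\in P_\lambda M$ be a unit vector, and put $j=N-\lambda_1$. Let $\phi$ have order $r$ with $\|\phi\|\le1$. Then $Z=\operatorname{avg}_I\psi(I)\,\phi(z_{I(1)},\dots,z_{I(r)})$ satisfies*
$$\|Z\|_4^2\le17^r\binom rj\Big/\binom Nj .$$

*Proof.* Take the Hoeffding decomposition $\phi=\sum_{S\subseteq[r]}\phi_S$ under $\mathcal D$. Each $\phi_S$ depends only on the arguments in $S$, has mean zero in each of them, and is bounded by $2^{|S|}$.

Let $\psi_S$ be the projection of $\psi$ onto the functions of $I|_S$. Its norm is at most one. By Young's rule, those functions contain only representations whose first part is at least $N-|S|$. Hence $\psi_S=0$ when $|S|<j$.

Grouping terms by the set of examples involved gives $Z=\sum_{J\subseteq[N]}Z_J$, where for $|J|=s$,
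$$Z_J=\binom Ns^{-1}\sum_{|S|=s}\ \operatorname*{avg}_{u:S\to J\text{ bijective}}\psi_S(u)\,\phi_S(z\circ u).$$
By Cauchy–Schwarz,
$$\|Z_J\|^2\le4^s\binom Ns^{-2}\binom rs\sum_{|S|=s}\operatorname*{avg}_{u:S\to J}\psi_S(u)^2 .$$
For each $S$, the last average sums over $J$ to at most $\binom Ns$. Therefore
$$\sum_{|J|=s}\|Z_J\|_4^2\le4^s\binom rs^2\Big/\binom Ns .$$

We combine these terms as in the usual proof of Bonami's lemma. Suppose $\mathbb E[Y\mid X]=0$, and put $a=\|X\|_4$ and $b=\|Y\|_4$. Expanding the fourth power and using Hölder's inequality gives
$$\mathbb E\|X+Y\|^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2 .$$
Apply this repeatedly, splitting the terms first according to whether $1\in J$, then whether $2\in J$, and so on. We obtain
$$\|Z\|_4^2\le\sum_J4^{|J|}\|Z_J\|_4^2\le\sum_{s\ge j}16^s\binom rs\cdot\frac{\binom rs}{\binom Ns}.$$
The last ratio is nonincreasing in $s$, and $\sum_s16^s\binom rs=17^r$. ∎

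*Proof of (a).* Let $m_\lambda$ be the multiplicity of $\lambda$ in $M$. The projection $\Pi P_\lambda$ has rank $m_\lambda K_\lambda$ on $M$. Let $\psi$ run over an orthonormal basis of its range. By (3),
$$\Pi P_\lambda U_g=\sum_{c\in\mathcal Y^r}\sum_\psi\langle A_c,\psi\rangle\langle B_c,\psi\rangle .$$
Lemma A.2 applies to both factors. By the triangle inequality and Cauchy–Schwarz,
$$\|\widetilde g\|_2\le(17C)^r\sum_\lambda m_\lambda f_\lambda\binom rj\Big/\binom Nj ,$$
where $j=N-\lambda_1$ and the sum is over $\lambda$ with at most $C$ parts.

The dimension $f_\lambda$ counts standard tableaux, and such a tableau is determined by the row of each entry. So $f_\lambda\le\binom Nj(C-1)^j$, which gives
$$f_\lambda\binom rj\Big/\binom Nj\le\binom rj(C-1)^j\le C^r .$$
Similarly, a semistandard tableau of content $(N-r,1,\dots,1)$ is determined by the rows of its last $r$ letters. So $\sum_\lambda m_\lambda\le C^r$. Altogether, $\|\widetilde g\|_2\le(17C^3)^r$.

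*Proof of (b).* Form $m=\lfloor n/2\rfloor\ge r$ disjoint pairs of bags. The weights in Proposition 3.4, applied to pair $i$, define a random signed measure $\widehat{\mathcal D}_i$. The errors $\Delta_i=\widehat{\mathcal D}_i-\mathcal D$ are independent and centered. For every bounded $\phi$,
$$\mathbb E\Big\|\int\phi\,d\Delta_i\Big\|^2\le2\int\|\phi\|^2d\mu .$$
Applying this to one argument at a time gives, for any $\phi$ of order $|J|$ with $\|\phi\|\le1$,
$$\mathbb E\Big\|\int\phi\,d\bigotimes_{i\in J}\Delta_i\Big\|^2\le2^{|J|}.$$

We may assume that $g$ is symmetric. Let $T$ be the average of $\int g\,d\bigotimes_{i\in S}\widehat{\mathcal D}_i$ over the $r$-subsets $S$ of $[m]$. By independence, $T$ is unbiased. Expanding each factor gives
$$T=\sum_{J\subseteq[m],\ |J|\le r}\frac{\binom r{|J|}}{\binom m{|J|}}\int g\ d\Big(\bigotimes_{i\in J}\Delta_i\otimes\mathcal D^{\otimes(r-|J|)}\Big).$$
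The terms are orthogonal, so
$$\operatorname{Var}(T)\le\sum_{j=1}^r2^j\frac{\binom rj^2}{\binom mj}\le\sum_{j=1}^r\binom rj\Big(\frac{2r}m\Big)^j=\Big(1+\frac{2r}m\Big)^r-1 .$$
Finally, $m\ge n/3$. ∎

### A.6 Proof of Theorem 5.2(a)

Use two instances and two labels, both named $0$ and $1$. Identify a finitely supported signed measure on pairs of nonnegative integers with its generating polynomial in $X,Y$. Put $a=(1+X)/2$ and $b=(1+Y)/2$, and define
$$\mathcal D_t=\frac{1+a+b}3+t(1-a)(1-b)=\Big(\frac13+t\Big)+\Big(\frac13-t\Big)(a+b)+t\,ab .$$
For $t\in[0,1/3]$ this is a probability distribution. Its marginals do not depend on $t$, and it gives mass $t/4$ to $(1,1)$. The pair of counts $(\sum x_i,\sum y_i)$ in one bag has law $Q_t=\mathcal D_t^k$. Write $\|\nu\|_Q^2=\sum\nu^2/Q$, where the sum is over the support of $Q$.

**Lemma A.3.** *If $(11/12)^k\le\tau\le1/400$ and $|t-\tau|\le2\tau$, then $\|Q_t-Q_\tau\|_{Q_\tau}^2\le700(t-\tau)^2$. Here $t$ may be negative.*

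*Proof.* By the binomial theorem,
$$Q_t-Q_\tau=\sum_{s=1}^k(t-\tau)^sR_s,\qquad R_s=\binom ks(1-a)^s(1-b)^s\,\mathcal D_\tau^{k-s}.$$
Let $(q_0,q_1,q_2,q_3)=(\frac13+\tau,\frac13-\tau,\frac13-\tau,\tau)$. For $m=(m_0,\dots,m_3)$ with sum $|m|$, define the multinomial weight $w(m)=|m|!\prod_iq_i^{m_i}/m_i!$. Then
$$\mathcal D_\tau^l=\sum_{|m|=l}w(m)\,a^{m_1+m_3}b^{m_2+m_3}.$$
For $|m|=k-s$, put
$$\nu_m=(1-a)^s(1-b)^sa^{m_1+m_3}b^{m_2+m_3},\qquad\mu_m=a^{m_1+m_3+s}b^{m_2+m_3+s},$$
so that $R_s=\binom ks\sum_mw(m)\nu_m$.

The measure $a^{l+s}$ is the law of the sum of $l+s$ fair bits. The density of $(1-a)^sa^l$ with respect to it is the average of the $\binom{l+s}s$ parity functions on $s$ of those bits. Parities are orthonormal, so
$$\|\nu_m\|_{\mu_m}^2=\binom{m_1+m_3+s}s^{-1}\binom{m_2+m_3+s}s^{-1}.\tag{5}$$

We now match each $m$ with an index $m'$, with $|m'|=k$, whose term in $Q_\tau$ is $w(m')\mu_m$. On any set of indices where $m\mapsto m'$ is injective, we have $Q_\tau\ge\sum_mw(m')\mu_m$. Pointwise Cauchy–Schwarz then gives
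$$\Big\|\sum_mw(m)\nu_m\Big\|_{Q_\tau}^2\le\sum_m\frac{w(m)^2}{w(m')}\|\nu_m\|_{\mu_m}^2.\tag{6}$$
Split $R_s=R_s'+R_s''$ according to whether $m_0\ge s$ or $m_0<s$. Under the weights $w$, the count $m_0$ is $\operatorname{Binomial}(k-s,q_0)$.

*The terms with $m_0\ge s$.* Take $m'=m+(-s,s,s,0)$. Then
$$\frac{w(m)}{w(m')}=\frac{\binom{m_1+s}s\binom{m_2+s}s}{\binom ks\binom{m_0}s}\Big(\frac{q_0}{q_1q_2}\Big)^s .$$
For $m_0\ge s$ we have $\binom{m_0+s}s/\binom{m_0}s\le\binom{2s}s\le4^s$. The identity $\binom ks\binom{k-s}l=\binom k{l+s}\binom{l+s}s$ gives
$$\mathbb E\binom{m_0+s}s^{-1}\le\binom ks^{-1}q_0^{-s}.$$
Combining these with (5) and (6),
$$\|R_s'\|_{Q_\tau}^2\le\binom ks\Big(\frac{4q_0}{q_1q_2}\Big)^s\,\mathbb E\binom{m_0+s}s^{-1}\le\Big(\frac4{q_1q_2}\Big)^s\le64^s .$$

*The terms with $m_0<s$.* Take $m'=m+(0,0,0,s)$. Then $w(m)/w(m')=\binom{m_3+s}s\binom ks^{-1}\tau^{-s}$. We also have
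$$\binom ks\le10^s(11/10)^k,\qquad\mathbb P(m_0<s)\le2^s\,\mathbb E\,2^{-m_0}\le2^s(5/6)^{k-s}.$$
By (5) and (6),
$$\|R_s''\|_{Q_\tau}^2\le\binom ks\tau^{-s}\,\mathbb P(m_0<s)\le(24/\tau)^s(11/12)^k\le\tau\,(24/\tau)^s .$$

Put $\delta=|t-\tau|$. Both $8\delta$ and $\delta\sqrt{24/\tau}$ are at most $1/2$. Summing the two geometric series gives
$$\|Q_t-Q_\tau\|_{Q_\tau}\le16\delta+2\sqrt{24}\,\delta\le26\delta.\qquad∎$$

We now prove the theorem. Take
$$g=\prod_{i=1}^r\big(1-2\cdot\mathbb 1\{z_i=(1,1)\}\big),\qquad F(t):=F_g(\mathcal D_t)=(1-t/2)^r.\tag{7}$$
Let $T$ be unbiased on this family. Averaging $T$ over permutations of the instances within each bag preserves its mean and cannot increase its variance. So we may assume that $T$ depends only on the $n$ pairs of counts.

The polynomial identity $\int T\,dQ_t^{\otimes n}=F(t)$ holds on $[0,1/3]$, and hence for all real $t$. Since $Q_t$ has total mass one,
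$$\|Q_t^{\otimes n}-Q_\tau^{\otimes n}\|^2_{Q_\tau^{\otimes n}}=\big(1+\|Q_t-Q_\tau\|_{Q_\tau}^2\big)^n-1 .$$
Cauchy–Schwarz, as in Chapman and Robbins (1951), together with Lemma A.3 gives
$$\operatorname{Var}_{\mathcal D_\tau}(T)\ge\frac{(F(t)-F(\tau))^2}{e^{700n(t-\tau)^2}-1}.\tag{8}$$
In both cases below, the assumption on $k$ ensures $(11/12)^k\le e^{-k/12}\le\tau$.

If $n\le r^2$, take $\tau=\min\{1,r/n\}/8400$ and $t=-\tau$. Then
$$F(t)-F(\tau)\ge(1+\tau/2)^r-1\ge e^{r\tau/3}-1,\qquad 700n(t-\tau)^2\le r\tau/3 .$$
So (8) gives $V\ge e^{r\tau/3}-1$, which is the claim.

If $n>r^2$, take $\tau=1/(8400r)$ and let $t\to\tau$ in (8). This gives
$$V\ge\frac{F'(\tau)^2}{700n}\ge\frac{r^2}{3000n},$$
and hence $\ln(1+V)\ge r^2/(6000n)$. ∎

### A.7 Proof of Theorem 5.2(b)

Let $q$ be the power of two with $C/4<q\le C/2$, and let $(h_{ac})$ be a $q\times q$ Hadamard matrix. Index $2q$ instances and $2q$ labels by $\{\pm1\}\times[q]$, and let $\mathcal D_0$ be uniform on their product. Define
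$$\Gamma\big((\varepsilon,a),(\varepsilon',c)\big)=\varepsilon\varepsilon'h_{ac},\qquad\mathcal D_\beta=(1+\beta\Gamma)\,\mathcal D_0,\qquad g=\prod_{i=1}^r\Gamma(z_i),$$
with $\Gamma=0$ elsewhere. For $|\beta|\le1$, the measure $\mathcal D_\beta$ is a distribution with uniform marginals, and $F_g(\mathcal D_\beta)=\beta^r$.

Let $T$ be unbiased on this family. As before, the identity extends to all real $\beta$. Since $T=\Pi T$, it reads $\beta^r=\mathbb E_0[TL_1\cdots L_n]$, where the $L_i$ are independent copies, one for each bag, of
$$L=\frac1{k!}\sum_{\pi\in S_k}\prod_{i=1}^k\big(1+\beta\Gamma(x_i,y_{\pi(i)})\big).$$

We compute $\mathbb E_0L^2$ as Bai and Hsing do. With respect to the uniform marginals, the kernel $1+\beta\Gamma$ has squared singular values $1$, once, and $\beta^2/q$, with multiplicity $q$. The others are zero. Expanding the square and integrating along cycles gives
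$$\mathbb E_0L^2=\frac1{k!}\sum_{\pi\in S_k}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\big(1+q(\beta^2/q)^{|\gamma|}\big).$$
By the cycle index formula, this is the coefficient of $u^k$ in $(1-u)^{-1}(1-u\beta^2/q)^{-q}$. For $\beta^2\le q/2$, it is at most $(1-\beta^2/q)^{-q}\le e^{2\beta^2}$.

Take $\beta^2=\min\{C,r/n\}/8$. Since $\mathbb E_0T=0$, Cauchy–Schwarz yields
$$\operatorname{Var}_{\mathcal D_0}(T)\ge\beta^{2r}e^{-2n\beta^2}\ge\big(\beta^2e^{-1/4}\big)^r\ge\big(\min\{C,r/n\}/11\big)^r.\qquad∎$$

### A.8 Proof of Theorem 6.1

*Upper bound.* Returning the origin has excess risk at most one. This settles the case $n\le36r^2$.

Otherwise, run $J=\lfloor n/(2r^2)\rfloor\ge n/(4r^2)$ steps of projected SGD from the origin, using $2r^2$ fresh bags in each step. Theorem 5.1(b) provides unbiased subgradients with second moment at most $(1+2/r)^r\le e^2$.

On the unit ball, SGD with second moment at most $G^2$ and step size $1/(G\sqrt J)$ gives an averaged iterate with expected excess risk at most $G/\sqrt J$ (Nemirovski et al., 2009). Here this is at most $2er/\sqrt n\le6r/\sqrt n$.

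*Lower bound.* Use the family $\mathcal D_t$ of Section A.6, with $g$ and $F$ as in (7). Set
$$\tau=\frac1{8400r},\qquad\delta=\min\Big\{\tau,\frac1{50\sqrt n}\Big\}.$$
The pairs of counts are sufficient for the observed data. By Lemma A.3, the $\chi^2$ divergence between the observations under $\mathcal D_{\tau+\delta}$ and under $\mathcal D_\tau$ is at most $e^{700/2500}-1<1$. Their total variation distance is therefore at most $1/2$. On the other hand,
$$\Delta:=F(\tau)-F(\tau+\delta)\ge\tfrac12r\delta(1-\tau)^r\ge r\delta/3 .$$

Let $F_0$ be the midpoint of $F(\tau)$ and $F(\tau+\delta)$. Consider the loss $\ell(w;\cdot)=w(g-F_0)/2$ for $w\in[-1,1]$, which is linear and $1$-Lipschitz in $w$. Its excess risk under the two distributions is $(1+w)\Delta/4$ and $(1-w)\Delta/4$.

For any learner, the expectations of its output under the two distributions differ by at most one. The two expected excess risks therefore sum to at least $\Delta/4$. One of them is at least
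$$\frac\Delta8\ge\frac{r\delta}{24}\ge c\min\Big\{1,\frac r{\sqrt n}\Big\}.\qquad∎$$
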